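# A short proof of sparsity regret bounds for CNNs and XNOR-nets++

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity priors allow an online learner to compete with a large convolutional neural network (CNN) at a price governed by its non-zero weights. We give a short, self-contained proof of the sparsity regret bound of Chee and Loustau [1, Theorem 3.1]. We condition each large weight to lie in an interval of length $\tau$, and leave the small weights alone. No PAC-Bayesian theorem or Kullback-Leibler computation is needed, and the bound holds for every outcome of the algorithm's draws. Two corrections to [1] are necessary: (1) the printed bound misplaces the parameter $\lambda$ and is false as written, so we prove the form at which its proof aims; (2) its application to XNOR-nets fails whenever the penalty is sublinear. We give a counterexample to the latter, and prove it with an additional margin term.

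## 1 Introduction

Convolutional networks are expensive to store and to run. Two common remedies are to set most weights to zero, and to replace real convolutions with bitwise ones, as in XNOR-nets [2] and XNOR-nets++ [3]. Chee and Loustau [1] study both in online learning. Their main theorem compares a Gibbs algorithm with every CNN having bounded weights, on an arbitrary data sequence, with a penalty reflecting sparsity. They then extend it to a binarized architecture.

Their proof starts from the online PAC-Bayesian inequality of Audibert [4], applied to a translate of the prior. It continues with an analysis of the softmax layer, two coupled recursions, a scaling lemma and a Kullback-Leibler estimate. Translation also leaves a gap. The prior is supported on a cube, so every non-zero translate has infinite divergence from it. We are not aware of a later proof.

Here we replace translation by conditioning. If a weight $w$ exceeds the prior scale $\tau$ in absolute value, the interval of length $\tau$ running from $w$ towards zero stays in the support and has mass at least $(1+|w|/\tau)^{-4}$. Otherwise, a draw from the prior is already close to $w$, and no conditioning is needed. This gives exactly the sparsity penalty of [1], up to the boundary of the cube and for every $\tau$. What remains is a telescoping product and one recursion over the layers. No result is imported from the references.

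## 2 Context and notations

### 2.1 Deep nets architecture

A network with $k$ layers and weights $\mathbf w$ computes

$$z_0=x,\qquad z_l=\sigma_l(w_lz_{l-1}+b_l)\quad(1\le l\le k),\qquad g_{\mathbf w}(x)=\mathrm{softmax}(z_k),\tag{1}$$

where $\sigma_l=\mathrm{ReLU}$ for $l<k$ and $\sigma_k$ is the identity. We write convolutions as matrices. Each entry of $w_l$ or $b_l$ is thus either identically zero or a copy of a coordinate of $\mathbf w$, and different layers use different coordinates. We index layers by $l$ and coordinates by $u$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

An architecture $(k,i,j)$ specifies the depth, the number of filters and their size. The space $\mathcal W(R)$ is the disjoint union, over finitely many architectures, of the cubes $\{\max_u|w_u|\le R\}$. For a given architecture, $n$ is the largest number of entries of a single $w_l$ or $b_l$ that are not identically zero.

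### 2.2 PAC-Bayesian theory

For $\tau,R>0$, the sparsity prior on one weight is

$$\mu(dv)=\frac{c_{R,\tau}}{(1+|v|/\tau)^4}\,\mathbb 1\{|v|\le R\}\,dv,\qquad c_{R,\tau}=\frac{3}{2\tau}\Big(1-\frac1{(1+R/\tau)^3}\Big)^{-1}.\tag{2}$$

We write $\mu_+$ for $\mu$ conditioned on $[0,R]$. The associated penalty is

$$S(\mathbf v)=4\|\mathbf v\|_0\log\Big(1+\frac{\|\mathbf v\|_1}{\tau\|\mathbf v\|_0}\Big),\qquad S(0)=0.$$

Such priors, their analysis by translation, and the concavity step leading to $S$ come from Dalalyan and Tsybakov [5, 6]. Gerchinovitz [7] brought them to individual sequences, using an untruncated prior. In [6], truncation is handled by keeping the comparator away from the boundary.

Restricting a prior to a neighbourhood of the comparator is also a classical device. For neural networks, Steffen and Trabs [8] use it with uniform priors on sparse supports, and Castillo and Egels [9] estimate prior masses under heavy-tailed weights. Our contribution is the particular choice of set in Lemma 4.2. Lemma 4.1 is the usual potential argument for exponential weights (see [10]). Layerwise perturbation estimates similar to ours appear in [11] and [1].

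### 2.3 Supervised online learning

Fix a sequence $(x_t,y_t)_{t=1}^T$, and let $\ell_t(\mathbf w)=-\log g_{\mathbf w}(x_t)(y_t)$ be the cross-entropy loss. As a function of the last layer's output $z$, its gradient is $\mathrm{softmax}(z)-e_{y_t}$, so it is $2$-Lipschitz in $z$.

Let $B$ be an upper bound for all the $\ell_t$ on $\mathcal W(R)$. By compactness, $B$ can be chosen to depend only on $R$, the architectures and $\max_t\|x_t\|$. The algorithm, taken unchanged from [1, 4], does not use $B$.

> **Algorithm 1.** Fix $\lambda>0$ and a prior $\pi$. Set $h_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $\hat{\mathbf w}_t$ from $\pi_t\propto e^{-\lambda h_{t-1}}\pi$ and predict $g_{\hat{\mathbf w}_t}(x_t)$.
> 2. Observe $y_t$ and set $h_t=h_{t-1}+\ell_t+\frac\lambda2\big(\ell_t-\ell_t(\hat{\mathbf w}_t)\big)^2$.

The regret against $\mathbf w$ is

$$\mathrm{Reg}_T(\mathbf w)=\sum_{t=1}^T\mathbb E_{\pi_t}\ell_t-\sum_{t=1}^T\ell_t(\mathbf w).$$

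It depends on the draws through $\pi_t$. Our upper bounds hold for all draws, and therefore also in expectation.

## 3 Sparsity regret bounds for CNNs

Section 3.1 states the main theorem, and Section 3.2 treats binarized networks. The proofs are in Section 4.

### 3.1 Sparsity regret bound for classification

For a network $\mathbf w$ of depth $k$, define the polynomials

$$P(s)=\prod_{l=1}^k(\|w_l\|+s),\qquad Q(s)=\sum_{l=1}^k(\|b_l\|+s)\prod_{l'>l}(\|w_{l'}\|+s).$$

**Theorem 3.1.** *Let $\lambda,\tau,R>0$. Let $\pi$ select the architecture $(k,i,j)$ with probability $\alpha_k\beta_i\gamma_j$, and then draw its weights independently from $\mu$. For every sequence and every $\mathbf w\in\mathcal W(R)$, of architecture $(k,i,j)$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\mathbf w)\le 2\tau\,\mathrm{pen}_1\sum_{t=1}^T\|x_t\|+2\tau T\,\mathrm{pen}_2+\lambda B^2T+\frac{\mathrm{pen}_3}{\lambda},\tag{3}$$

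*where*

$$\begin{aligned}
\mathrm{pen}_1&=\prod_{l=1}^kC_l^1+\sum_{l\ne l'}C_l^1\|w_{l'}\|,\\
\mathrm{pen}_2&=\sum_{l=1}^{k-1}\Big(\prod_{l'=l+2}^k\|w_{l'}\|\Big)\Big[C_{l+1}^1\big(\|\mathrm{ReLU}(b_l)\|+C_l^2\big)+C_l^2\Big],\\
\mathrm{pen}_3&=S(\mathbf w)-\log(\alpha_k\beta_i\gamma_j).
\end{aligned}$$

*One can take $C_l^1=C$ and $C_l^2=(l+1)C^l$, with $C=2\sqrt{2n}\max(1,R)$. For $k=1$, read $\mathrm{pen}_2=C$.*

*More precisely, with $\eta=\sqrt{2n}\min(\tau,R)$,*

$$\mathrm{Reg}_T(\mathbf w)\le 2\big[P(\eta)-P(0)\big]\sum_{t=1}^T\|x_t\|+2T\big[Q(\eta)-Q(0)\big]+\lambda B^2T+\frac{\mathrm{pen}_3}{\lambda}.\tag{4}$$

**Remark 1.** The statement printed in [1] multiplies the whole penalty by $\lambda$. It also has $\lambda\,\mathrm{pen}_3$ in place of $\mathrm{pen}_3/\lambda$, and puts the term $\lambda C'(R)T$ inside $\mathrm{pen}_1$. That statement is false. Take $T=1$ and one architecture, and let $\lambda\to0$. Since $\pi_1=\pi$, it would give $\mathbb E_\pi\ell_1\le\min\ell_1$. But $\ell_1$ is continuous and non-constant, and $\pi$ has a positive density.

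In (3), the four terms stand where the proof in [1, Section 4.1.1] puts them. Our $B^2$ plays the role of the constant $C(R)$ there. That constant is obtained by unrolling the network, so it too depends on the size of the inputs. The case $k=1$ is excluded in [1, Lemma 4.2].

**Remark 2.** The theorem in [1] leaves $C_l^1$ and $C_l^2$ as unspecified constants depending on the prior. Our values are generous, and differ from those suggested in its proof. The finer dependence on the layer norms is kept in (4). In particular, $P(\eta)-P(0)$ is the difference of products in [1, Lemma 4.2], with $\eta\le\tau\sqrt{2n}$ as the layer constant.

**Remark 3.** For bounded inputs and fixed $R$ and architectures, the choice $\lambda=\tau=T^{-1/2}$ gives $\mathrm{Reg}_T(\mathbf w)\le\sqrt T\,\mathrm{pen}_3+O(\sqrt T)$, uniformly in $\mathbf w$.

### 3.2 Application to sparse XNOR-Nets

Fix an XNOR architecture of depth $L\ge3$, as in [1, 3]. Its outer layers are real: $z_1=w_1x+b_1$ and $z_L=w_Lz_{L-1}+b_L$, with prediction $\mathrm{softmax}(z_L)$. In between,

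$$s_l=\mathrm{sign}\circ\mathrm{BNorm}_l(z_l),\qquad z_{l+1}=(w_{l+1}^{\rm bin}\oplus s_l)\odot w_{l+1}^{\rm scale}\qquad(1\le l\le L-2).$$

Here $\oplus$ is the convolution of $\pm1$ arrays, and $\odot$ multiplies each entry by three scaling factors, one per axis. Each $\mathrm{BNorm}_l$ may be any fixed measurable map.

The prior draws real weights from $\mu$, scaling factors from $\mu_+$, and the $p_{\rm bin}$ binary weights uniformly from $\{-1,1\}$, all independently. Now $\mathcal W(R)$ denotes its support. Since $z_{L-1}$ is bounded, the loss bound $B$ can be chosen independently of the data. Put

$$\mathrm{pen}_{\rm XNOR}(\mathbf w)=S(\mathbf w^{\rm real})+S(\mathbf w^{\rm scale})+p_{\rm bin}\log2.$$

This is the definition at the end of the proof in [1]. The statement there omits the factor $4$ in $S$.

Theorem 3.2 of [1] asserts that $\mathrm{Reg}_T(\mathbf w)\le\mathrm{pen}_{\rm XNOR}(\mathbf w)/\lambda+\mathrm{res}_{\lambda,\tau}(T)$, with a residual $O(\sqrt T)$ for some choice of $(\lambda,\tau)$. Taken literally, this is true for a trivial reason, with or without the factor $4$. Since $\mathrm{Reg}_T\le BT$, one can take

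$$\mathrm{res}_{\lambda,\tau}(T)=\big(BT-\lambda^{-1}p_{\rm bin}\log2\big)_+,$$

which vanishes at $\lambda=p_{\rm bin}\log2/(BT)$. The penalty term is then linear in $T$. For every tuning that makes it $o(T)$ on $\mathcal W(R)$, the assertion is false, by the next result.

**Proposition 3.2.** *There is a three-layer XNOR architecture with the following property. For every $R>0$, every $T$ and every randomized online algorithm, there are a deterministic sequence with $\|x_t\|\le2$ and a network $\mathbf w\in\mathcal W(R)$ against which the expected regret is at least*

$$T\log\frac{2}{1+e^{-2R^4}}.$$

The obstruction is the classical one for learning thresholds online [12]. The usual remedy is a margin; see [13], and [14] for networks with sign activations. With $z_l$ and $s_l$ computed by $\mathbf w$ on $x_t$, define

$$m_t(\mathbf w)=\min_{1\le l\le L-2}\mathrm{dist}\big(z_l,\ \{z:\mathrm{sign}\circ\mathrm{BNorm}_l(z)\ne s_l\}\big).$$

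When the normalizations are the identity, this is the smallest absolute value of a number whose sign is taken.

**Theorem 3.3.** *Suppose that $\|x_t\|\le X$ for all $t$. There is a constant $D$, depending only on $R$, $X$ and the architecture, such that for all $\lambda,\tau>0$ and all $\mathbf w\in\mathcal W(R)$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\mathbf w)\le\frac{\mathrm{pen}_{\rm XNOR}(\mathbf w)}{\lambda}+D(\lambda+\tau)T+D\sum_{t=1}^T\min\Big(1,\frac{\tau^2}{m_t(\mathbf w)^2}\Big),$$

*where the minimum is $1$ if $m_t(\mathbf w)=0$.*

**Remark 4.** Take $\lambda=\tau=T^{-1/2}$. The residual is $O(\sqrt T)$, as intended in [1], for every $\mathbf w$ whose margin is at least $T^{-1/4}$ on all but $O(\sqrt T)$ rounds. By Proposition 3.2, the last sum cannot be deleted.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

The first lemma compares the algorithm with the prior conditioned on a set. The second chooses that set, one coordinate at a time.

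**Lemma 4.1.** *If $\pi(A)>0$ and $\boldsymbol\theta$ has law $\pi(\cdot\mid A)$, then*

$$\mathrm{Reg}_T(\mathbf w)\le\sum_{t=1}^T\mathbb E\big[\ell_t(\boldsymbol\theta)-\ell_t(\mathbf w)\big]+\lambda B^2T+\frac1\lambda\log\frac1{\pi(A)}.$$

*Proof.* Fix the draws, and let $Z_t=\int e^{-\lambda h_t}d\pi$, so that $Z_0=1$. We have $\ell_t\le h_t-h_{t-1}\le\ell_t+\lambda B^2/2$. The left inequality, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log z\le z-1$, gives

$$\log\frac{Z_t}{Z_{t-1}}\le\log\mathbb E_{\pi_t}e^{-\lambda\ell_t}\le-\lambda\,\mathbb E_{\pi_t}\ell_t+\frac{\lambda^2B^2}2.$$

Now restrict the integral $Z_T$ to $A$. Jensen's inequality and the right inequality give

$$\log Z_T\ge\log\pi(A)-\lambda\sum_{t=1}^T\mathbb E\,\ell_t(\boldsymbol\theta)-\frac{\lambda^2B^2T}2.$$

Sum the first display over $t$ and compare. □

**Lemma 4.2.** *Let $\xi$ have law $\mu$ or $\mu_+$, and let $w$ lie in its support. There is an interval $I$ such that*

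$$\mathbb P(\xi\in I)\ge(1+|w|/\tau)^{-4}\qquad\text{and}\qquad\mathbb E\big[(\xi-w)^2\mid\xi\in I\big]\le2\min(\tau,R)^2.$$

*Proof.* If $|w|>\tau$, take the interval between $w$ and $w-\tau\,\mathrm{sign}(w)$. It has length $\tau$, and the density on it is at least $\tau^{-1}(1+|w|/\tau)^{-4}$. All its points are within $\tau=\min(\tau,R)$ of $w$.

If $|w|\le\tau$, take the whole support. Since $w\,\mathbb E\xi\ge0$, we have $\mathbb E(\xi-w)^2\le\mathbb E\xi^2+w^2$. Both terms are at most $R^2$. Both are also at most $\tau^2$, because truncation lowers the second moment and $\int_0^\infty3v^2(1+v)^{-4}dv=1$. □

**The set.** We may assume $\alpha_k\beta_i\gamma_j>0$. Within the architecture of $\mathbf w$, let $A$ be the product of the intervals that Lemma 4.2 assigns to the coordinates $w_u$. Concavity of the logarithm, applied to the non-zero coordinates, gives

$$4\sum_u\log(1+|w_u|/\tau)\le S(\mathbf w).\tag{5}$$

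Hence $\log(1/\pi(A))\le\mathrm{pen}_3$.

Let $\boldsymbol\theta\sim\pi(\cdot\mid A)$, and write its layers as $(w_l+U_l,\,b_l+v_l)$. They are independent, because $A$ is a product. Summing the second moments of the entries gives $\mathbb E\|U_l\|^2\le\eta^2$ and $\mathbb E\|v_l\|^2\le\eta^2$. Thus $\mathbb E\|U_l\|\le\eta$ and $\mathbb E\|v_l\|\le\eta$.

**The recursion.** Fix an input $x$. Let $z_l$ and $z_l'$ be the outputs (1) under $\mathbf w$ and $\boldsymbol\theta$. Define

$$M_0(s)=\|x\|,\qquad M_l(s)=(\|w_l\|+s)M_{l-1}(s)+\|b_l\|+s,$$

so that $M_k(s)=P(s)\|x\|+Q(s)$. Each $\sigma_l$ is $1$-Lipschitz and fixes $0$. Therefore $\|z_l\|\le M_l(0)$, and

$$\|z_l'-z_l\|\le\big\|(w_l+U_l)(z_{l-1}'-z_{l-1})+U_lz_{l-1}+v_l\big\|.$$

Since $U_l$ is independent of $z_{l-1}'$, the numbers $d_l=\mathbb E\|z_l'-z_l\|$ satisfy

$$d_0=0,\qquad d_l\le(\|w_l\|+\eta)\,d_{l-1}+\eta M_{l-1}(0)+\eta.$$

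The numbers $M_l(\eta)-M_l(0)$ satisfy the same recursion with equality, so $d_k\le M_k(\eta)-M_k(0)$. As the loss is $2$-Lipschitz in $z_k$,

$$\mathbb E\big[\ell_t(\boldsymbol\theta)-\ell_t(\mathbf w)\big]\le2\big[P(\eta)-P(0)\big]\|x_t\|+2\big[Q(\eta)-Q(0)\big].$$

Lemma 4.1 now gives (4).

**The constants.** Let $r=\sqrt{2n}\,R$. It bounds $\eta$ and all the norms $\|w_l\|$ and $\|b_l\|$. A polynomial $f$ with non-negative coefficients satisfies $f(\eta)-f(0)\le(\eta/r)f(r)\le\tau f(r)/R$. Since $2r\le C$, $2r/R\le C$ and $C\ge1$,

$$\frac{P(r)}R\le\frac{(2r)^k}R\le C^k\le\mathrm{pen}_1,\qquad\frac{Q(r)}R\le\sum_{l=1}^k\frac{(2r)^l}R\le kC^k\le\mathrm{pen}_2.$$

For $k\ge2$, the last inequality holds because the term $l=k-1$ of $\mathrm{pen}_2$ is at least $C_k^1C_{k-1}^2=kC^k$. Thus (4) implies (3). □

### 4.2 Proof of Proposition 3.2

Take two classes, $+1$ and $-1$, and inputs in $\mathbb R^4$. The first layer has one filter of length $2$ and stride $2$. The normalization may be the identity or the standardization of the two outputs; both preserve the signs of a pair $(c,-c)$ with $c\ne0$. The binary layer has one filter of length $1$, and the last layer is fully connected.

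We construct the sequence recursively, starting from $a_1=0$. Set $x_t=(1,-a_t,-1,a_t)$, and let $q$ be the random probability that the algorithm then gives to class $+1$. Since $-\log q-\log(1-q)\ge\log4$, some label $y_t$ has expected loss at least $\log2$. Choose it, and put $a_{t+1}=a_t+y_t3^{-t}$. This uses only the law of the algorithm, so the sequence is deterministic. Also $|a_t|\le1/2$, so $\|x_t\|\le2$.

Define $\mathbf w$ to have first filter $R(a_{T+1},1)$, binary weight $1$, all scaling factors equal to $R$, last matrix $R\,\mathrm{Id}$, and zero biases. On input $x_t$ it computes $z_1=R(a_{T+1}-a_t)(1,-1)$. The difference $a_{T+1}-a_t$ has sign $y_t$, because $\sum_{s>t}3^{-s}<3^{-t}$. Hence $z_3=R^4(y_t,-y_t)$, and $\ell_t(\mathbf w)=\log(1+e^{-2R^4})$ in every round. □

### 4.3 Proof of Theorem 3.3

Let $A$ fix the binary weights at $\mathbf w^{\rm bin}$, and restrict the $p$ remaining weights to the intervals of Lemma 4.2. Let $\boldsymbol\theta\sim\pi(\cdot\mid A)$. By that lemma and (5),

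$$\log\frac1{\pi(A)}\le\mathrm{pen}_{\rm XNOR}(\mathbf w),\qquad\mathbb E\|\boldsymbol\theta-\mathbf w\|^2\le2p\tau^2.$$

Fix $t$. Consider the *frozen* network in which each $s_l$ is replaced by the value it takes for $\mathbf w$ on $x_t$. Its layer outputs are polynomials of degree at most $4$ in the $p$ continuous weights, with coefficients bounded in terms of $X$ and the architecture. They are therefore $\Lambda$-Lipschitz on $[-R,R]^p$, where $\Lambda$ depends only on $R$, $X$ and the architecture. At $\mathbf w$, the frozen and true networks agree.

If $\Lambda\|\boldsymbol\theta-\mathbf w\|<m_t(\mathbf w)$, they also agree at $\boldsymbol\theta$. Indeed, they agree at the first layer. If they agree at a layer $l\le L-2$, its output has moved by less than $m_t(\mathbf w)$. So $s_l$ is unchanged, and they agree at layer $l+1$. The last layer involves no sign. Consequently,

$$\ell_t(\boldsymbol\theta)-\ell_t(\mathbf w)\le2\Lambda\|\boldsymbol\theta-\mathbf w\|+B\,\mathbb 1\big\{\Lambda\|\boldsymbol\theta-\mathbf w\|\ge m_t(\mathbf w)\big\}.$$

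By the Cauchy-Schwarz and Markov inequalities, the right side has expectation at most

$$2\Lambda\sqrt{2p}\,\tau+B\min\Big(1,\frac{2p\Lambda^2\tau^2}{m_t(\mathbf w)^2}\Big).$$

Lemma 4.1, which used only $0\le\ell_t\le B$, completes the proof. □
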